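\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\tpi}{\tilde{\pi}}

\title{How Close to On-Policy Must the Data Be\\ for Offline RL with Linear Function Approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
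Offline reinforcement learning can be hard under assumptions that make regression easy. Wang, Foster and Kakade showed that evaluating a policy over horizon $H$ can take $\Omega((d/2)^H)$ samples, although the $Q$-function of every policy is linear in $d$ known features and the feature covariance of the data is perfectly conditioned. Their data, however, miss the states that the policy visits.

This work keeps both assumptions and asks how much hardness remains as the data approach the occupancy measure of a policy. For unrestricted data, the sample complexity is $\Theta(d^H/\eps^2)$. Adding a concentrability bound $C$ only changes the base of the exponential to $(1-1/C)d$, whenever this number is at least $4$. Hardness persists even when the data distribution is within a factor $e^{\pm\eta}$ of the evaluated policy's own occupancy \emph{at every state}: the sample complexity is then $\exp(\Theta(\eta\sqrt{H\log d}))$, up to polynomial factors. When the data distributions are exactly those of some unknown policy, every policy can be evaluated efficiently from polynomially many independent transitions. Earlier polynomial guarantees of this kind required complete trajectories.
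\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), an agent must assess a policy from transitions that were collected beforehand. In large state spaces this calls for function approximation, and the linear case is the first one to understand. Two conditions are enough for linear regression: the target is linear in the features (realizability), and the feature covariance of the data is well conditioned (feature coverage).

\citet{wfk} proved that these conditions are not enough in RL. With $d$ features and horizon $H$, they gave an instance on which policy evaluation takes $\Omega((d/2)^H)$ samples, even though every policy is realizable and the feature covariance is $I/d$ at each level. In that instance, the state-action pairs visited by the policy are never sampled, so one could blame the hardness on badly collected data. Later lower bounds do cover the visited states \citep{foster,jia}, but they do not provide feature coverage. Meanwhile, all-policy realizability is now known to permit polynomial guarantees when the data are complete trajectories \citep{tws,tst,zheng,zhao}. This leaves a wide gap, and leads to the following question:
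\begin{center}
\textbf{Given realizability and feature coverage, how close to on-policy must the data be?}
\end{center}

\paragraph{Our Contributions.}
We strengthen the lower bound of \citet{wfk} in three regimes and prove a corresponding upper bound in each. Write $\mu_h$ for the data distribution at level $h$, and $\mu_h^b$ for the occupancy measure of a reference policy $b$. The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}[Informal]
Suppose every policy has a linear $Q$-function and the feature covariance of the data is $I/d$. Let $q=1-1/C$ and $T=\eta\sqrt{H\log d}$. The number of transitions per level needed to evaluate a given policy to accuracy $\eps$ is $1/\eps^2$ times the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
& Data distributions & Lower bound & Upper bound\\
\hline
(a) & unrestricted & $\Omega(d^H)$ & $O(d^H)$\\
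(b) & $\mu_h^b\le C\mu_h$, with $qd\ge4$ & $\Omega(q\,(qd)^{H-2})$ & $O(d^2H^7(qd)^{H-1})$\\
(c) & $e^{-\eta}\mu_h^b\le\mu_h\le e^{\eta}\mu_h^b$ & $\Omega(e^{T/512})$ & $\widetilde O(d^4H^6e^{3T})$\\
(d) & $\mu_h=\mu_h^b$, with $b$ unknown & & $O(d^2H^7)$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold when $b$ is the evaluated policy. The upper bounds hold for any evaluated policy.
\end{theorem}

Row (a) is a short sharpening of the original argument, and it settles the original problem up to universal constants. The main content is in the other three rows.
\begin{itemize}
\item Row (b) shows that all-policy realizability, optimal feature coverage and constant concentrability are insufficient \emph{together}, and it identifies the base of the exponential. For $C>2$ this base exceeds the base $d/2$ that was known with no concentrability at all.
\item Row (c) rules out both under-coverage and over-coverage. Even with three features and one action, a one percent distortion of the on-policy distribution makes the sample complexity superpolynomial in $H$. For fixed $d\ge3$, a bound of the form $\mathrm{poly}(H)/\eps^2$ is possible exactly when $\eta=O(\log H/\sqrt H)$.
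\item \citet{wfk} asked whether their theorem extends to data induced by a policy, and obtained hardness there by assuming realizability of the target policy only. Row (d) shows that some such weakening is unavoidable. The same guarantee holds for finding a near-optimal policy.
\end{itemize}

\section{Related Work}

We review the closest results and indicate which ideas we take from them.

\paragraph{Algorithms and Their Analysis.}
Classical guarantees require closure under Bellman updates \citep{chenjiang}. \citet{xiejiang} need only realizability, but they bound every one-step transition probability by a multiple of the data distribution. Under all-policy linear realizability and concentrability, \citet{tws} and \citet{tst} obtained polynomial sample complexity, building on the state skipping of \citet{weisz}. Efficient algorithms were then given by \citet{zheng} for optimization, including a variant under covariance coverage, and by \citet{zhao} for evaluation. These four offline results need no eigenvalue lower bound, but all of them form regression targets from complete trajectories.

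Both \citet{zheng} and \citet{zhao} interpret their targets as values of an auxiliary policy. We use the version of \citet[Lemma~2.1]{zhao}, in which a soft-thresholded advantage estimate corresponds to a partial switch of actions. Our addition is to apply it to one-step backups. The error is then transported by a reference policy of our choice, which we can learn so that the transport is stable.

\paragraph{Lower Bounds.}
The result of \citet{wfk} has discounted counterparts \citep{axj,zanette,csb}, none of which has bounded concentrability. \citet{foster} proved a lower bound under concentrability and all-policy realizability, using data on unreachable states. It grows with the number of states already at $H=3$, which row (a) shows to be impossible under feature coverage. Their second bound avoids unreachable states but is at most of order $2^{C/32}$, and so is constant for constant $C$. Its data come from the first two steps of a discounted process, so it does not conflict with row (d). \citet{jia} proved a lower bound exponential in the horizon for policy-induced data, with concentrability polynomial in $H$ and with only the target policy realizable.

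We hide a random subset of states as in \citet{foster}, and we exploit the difference between true and aggregated dynamics identified by \citet{jia}. We know of no earlier superpolynomial lower bound for data within a constant factor of the target's occupancy.

\paragraph{Error Amplification.}
The amplification by $\sqrt d$ at a poorly covered state is due to \citet{wfk}. Projected backups do not amplify errors on-policy \citep{tvr}. Off-policy, the behavior of linear estimators is described by \citet{perdomo} and \citet{ahkj}. Our estimator for row (c) tests Bellman residuals against a class of functions, an approach studied in general by \citet{zw}. The rate comes from using high powers of linear functions as the tests.

\section{The Offline Policy Evaluation Problem}

\paragraph{Episodic Reinforcement Learning.}
We consider a Markov decision process (MDP) with disjoint finite levels $\cS_1,\dots,\cS_H$, a finite action set $\cA$, transition kernel $P$, random rewards in $[-1,1]$, and a known initial distribution $\nu$. A policy is a map $\pi:\cS\to\Delta(\cA)$. Its expected returns from level $h$ onward are denoted $Q_h^\pi(s,a)$ and $V_h^\pi(s)$, and its value is $V^\pi=\E_{s\sim\nu}V_1^\pi(s)$. The occupancy measure $\mu_h^\pi$ is the law of $(s_h,a_h)$ under $\pi$. Level $H+1$ is a single terminal state, at which all value functions vanish.

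\paragraph{Offline Data.}
For each $h\in[H]$ the agent receives $N$ tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. Given $(s,a)$, the reward and next state are drawn independently from the MDP. All tuples are independent, within and across levels. The agent is also given a feature map $\phi:\cS\times\cA\to\R^d$ and a policy $\pi$. An algorithm is \emph{$\eps$-accurate} on a class of instances if, on each of them, its output is within $\eps$ of $V^\pi$ with probability at least $0.9$.

\paragraph{Linear Function Approximation.}
The two assumptions of \citet{wfk} are in force throughout.

\begin{assumption}[All-Policy Realizability]\label{as:real}
For each policy $\pi'$ and level $h$, some $\theta_h^{\pi'}\in\R^d$ satisfies $Q_h^{\pi'}=\phi^\top\theta_h^{\pi'}$ on $\cS_h\times\cA$.
\end{assumption}

\begin{assumption}[Feature Coverage]\label{as:cov}
All features satisfy $\|\phi(s,a)\|_2\le1$, and $\Lambda_h:=\E_{\mu_h}[\phi\phi^\top]\succeq I/d$ for each $h$.
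\end{assumption}

Taking traces shows that $\Lambda_h=I/d$.

\paragraph{Closeness to a Policy.}
We study two further conditions. Each involves a reference policy $b$, which may or may not equal $\pi$.

\begin{assumption}[Concentrability]\label{as:conc}
For some $C\in(1,\infty)$, we have $\mu_h^b\le C\mu_h$ pointwise for each $h$. We write $q=1-1/C$.
\end{assumption}

\begin{assumption}[Nearly Policy-Induced Data]\label{as:near}
For some $\eta\in(0,1]$, we have $e^{-\eta}\mu_h^b\le\mu_h\le e^\eta\mu_h^b$ pointwise for each $h$. We write $T=\eta\sqrt{H\log d}$.
\end{assumption}

\paragraph{Notation.}
Let $f(s,b)=\E_{a\sim b(s)}f(s,a)$ and $(P^bf)(s,a)=\E_{s'\sim P(s,a)}f(s',b)$. The $L^2$ norm under a measure $\mu$ is $\|f\|_\mu$. A function is \emph{linear} if it has the form $\phi^\top v$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

\section{The Lower Bound:\\ Nearly On-Policy Data are Insufficient}\label{sec:lower}

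Our main hardness result is the following.

\begin{theorem}\label{thm:lower}
Consider instances that satisfy Assumptions~\ref{as:real} and~\ref{as:cov}. The following bounds hold for every $\eps$-accurate algorithm, even one that knows $\mu_1,\dots,\mu_H$.
\begin{enumerate}[label=(\alph*)]
\item Let $d\ge2$ and $\eps\le1/4$. On instances with deterministic transitions and a fixed initial state,
\[N=\Omega(d^H/\eps^2).\]
\item Let $qd\ge4$, $H\ge4$ and $\eps\le q/32$. On instances that also satisfy Assumption~\ref{as:conc} with $b=\pi$,
\[N=\Omega\big(q\,(qd)^{H-2}/\eps^2\big).\]
\item Let $d\ge3$, $\eta^2H\ge2^{20}\log d$ and $\eps\le\eta/32$. On instances that also satisfy Assumption~\ref{as:near} with $b=\pi$,
\[N=\Omega\Big(\exp\big(\eta\sqrt{H\log d}/512\big)\big/\eps^2\Big).\]
\end{enumerate}
\end{theorem}

\begin{remark}[Every policy is hard]
Our instances have one action. One can duplicate it any number of times, and let both the data and $b$ choose a copy uniformly. All policies then have the same value and the same state distributions, so the bounds apply to any given policy.
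\end{remark}

\begin{remark}[The condition in part (c)]
If $\eta^2H<2^{20}\log d$, then $e^T$ is at most a fixed power of $d$. In that case Theorem~\ref{thm:upper}(c) gives a polynomial upper bound. We have not optimized the constants.
\end{remark}

Part (a) is proved in Appendix~\ref{app:det}. Parts (b) and (c) share one construction, which we describe first.

\subsection{A General Hard Instance}\label{sec:general}

We group states into \emph{cells} that the agent can see. Each state also has a hidden binary \emph{type}, which affects its transitions but not its value. The two types occur in one proportion in the data and in another along actual trajectories. The agent therefore observes the wrong dynamics on cells.

Fix $d\ge3$. A \emph{blueprint} specifies, for each level $h$:
\begin{itemize}
\item a finite set $X_h$ of cells, with $X_1=\{x_1\}$, and a distribution $p_h$ on $X_h$;
\item if $h<H$, two successors $x^\up,x^\dn\in X_{h+1}$ of each $x\in X_h$, possibly equal;
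\item a rational $m_h\in(0,1)$ and a real $m_h^\circ\in[0,1]$, with $m_1^\circ=m_1$;
\item a function $v_h:X_h\to[0,1/4]$ with $\|v_h\|_{p_h}>0$, where $v_1(x_1)=2\eps$.
\end{itemize}
Set $\omega(x)=1$ if $p_h(x)>0$, and $\omega(x)=0$ otherwise. We require
\begin{equation}\label{eq:blue}
x^\up\ne x^\dn\ \Longrightarrow\ \omega(x^\dn)=1,
\qquad\text{and}\qquad
v_h(x)^2\le(d-\omega(x))\,\|v_h\|_{p_h}^2 .
\end{equation}
For $h<H$ define
\[
\delta(x)=v_{h+1}(x^\up)-v_{h+1}(x^\dn),\qquad
\bar v_h(x)=v_{h+1}(x^\dn)+\tfrac12 m_h\delta(x),
\]
and let $\bar v_H=0$. The \emph{residual} is $\rho_h=v_h-\bar v_h$. Both $|\delta|$ and $|\rho_h|$ are at most $1/4$. The hardness of the blueprint is governed by
\[
\cE=\sum_{h=1}^H\|\rho_h\|_{p_h}^2 .
\]

Let $M$ be a large integer such that every $m_hM$ is an integer. We build one single-action MDP for each sign $\sigma\in\{\pm1\}$ and each choice of sets $I_h\subset[M]$ with $|I_h|=m_hM$.

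\paragraph{States and Transitions.}
A state at level $h$ is a tuple $s=(x,z,u,i)$. It consists of a cell $x\in X_h$, a coin $z\in\{\pm1\}$, a signed standard basis vector $u$ of $\R^{d-2}$, and an index $i\in[M]$. Its type is $1$ if $i\in I_h$, and $0$ otherwise. For $h<H$, the next cell and coin are drawn as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cccc}
\hline
Type of $s$ & Probability & Next cell $x'$ & Mean of the next coin $z'$\\
\hline
$0$ & $1$ & $x^\dn$ & $\sigma m_h\delta(x)$\\
$1$ & $1/2$ & $x^\dn$ & $-2\sigma(1-m_h)\delta(x)$\\
$1$ & $1/2$ & $x^\up$ & $0$\\
\hline
\end{tabular}
\end{center}
The remaining coordinates are drawn independently of everything else. The vector $u'$ is uniform. The index $i'$ is uniform on $I_{h+1}$ with probability $m_{h+1}^\circ$, and uniform on its complement otherwise.

\paragraph{Rewards.}
The reward at $s$ is $(\omega(x)z+\zeta)/2$, where $\zeta\in\{\pm1\}$ is a fresh variable with mean $2\sigma\rho_h(x)$.

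\paragraph{Features.}
With $f(x)=v_h(x)/(\sqrt d\,\|v_h\|_{p_h})$, let
\[
\phi(s)=\Big(f(x),\ \ \omega(x)z/\sqrt d,\ \ \sqrt{1-f(x)^2-\omega(x)/d}\;u\Big)\in\R^d .
\]
By \eqref{eq:blue} the square root is real, and $\|\phi(s)\|_2=1$.

\paragraph{Verifying Assumption~\ref{as:real}.}
There is only one policy, and its value function is explicit.

\begin{lemma}\label{lem:value}
At every state, $V_h(s)=\omega(x)z/2+\sigma v_h(x)$. In particular, $V_h$ is a linear combination of the first two coordinates of $\phi$.
\end{lemma}
\begin{proof}
We use backward induction. The mean reward is $\omega(x)z/2+\sigma\rho_h(x)$, so it suffices to show that $\E[V_{h+1}(s')\mid s]=\sigma\bar v_h(x)$. This is clear for $h=H$, and also when $x^\up=x^\dn$, since then $\delta(x)=0$. Otherwise $\omega(x^\dn)=1$. For type $0$, the expectation is
\[\sigma\big(v_{h+1}(x^\dn)+\tfrac12m_h\delta(x)\big).\]
For type $1$, it is
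\[\sigma\big(v_{h+1}(x^\dn)+\tfrac12\delta(x)-\tfrac12(1-m_h)\delta(x)\big).\]
Both equal $\sigma\bar v_h(x)$.
\end{proof}

\paragraph{The Data Distributions.}
Under $\mu_h$ the four coordinates are independent, with $x\sim p_h$ and with $z,u,i$ uniform. Then $\omega=1$ almost surely and $\E f^2=1/d$. The off-diagonal entries of $\Lambda_h$ vanish by symmetry, and each of its last $d-2$ diagonal entries is $(1-2/d)/(d-2)=1/d$. Hence Assumption~\ref{as:cov} holds.

We take $\nu=\mu_1$, so the value of the MDP is $2\sigma\eps$. None of $\phi$, $\mu_h$ and $\nu$ depends on $\sigma$ or on the sets $I_h$.

Along a trajectory, the cells form a Markov chain that takes the successor $x^\up$ with probability $m_h^\circ/2$. Let $p_h^\circ$ be its marginals, and let $\kappa_h(x)=\E[z_h\mid x_h=x]$, taken to be zero at unreachable cells. Since $u$ and $i$ are drawn afresh at each step, the occupancy measure satisfies, whenever $p_h(x)>0$,
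\begin{equation}\label{eq:ratio}
\frac{\mu_h^\pi(s)}{\mu_h(s)}=\frac{p_h^\circ(x)}{p_h(x)}\cdot\big(1+z\kappa_h(x)\big)\cdot
\begin{cases}
m_h^\circ/m_h&\text{for type }1,\\
(1-m_h^\circ)/(1-m_h)&\text{for type }0.
\end{cases}
\end{equation}

\paragraph{The Lower Bound.}
The biases of the coins cancel in the data, so only the residuals reveal $\sigma$.

\begin{lemma}\label{lem:hide}
If $M$ is large enough, every algorithm that is $\eps$-accurate on this family has $N>1/(32\cE)$.
\end{lemma}
\begin{proof}
Suppose $N\le1/(32\cE)$. Draw the sets $I_h$ independently and uniformly, and let $\mathbb P_\sigma$ be the resulting law of the dataset. The sign of an $\eps$-accurate estimate equals $\sigma$ with probability at least $0.9$. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge0.8$.

Let $Y$ be the dataset with all indices erased. Under $\mu_h$, the type is $1$ with probability $m_h$, independently of $(x,z,u)$. Moreover,
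\[
(1-m_h)\cdot\sigma m_h\delta(x)-\tfrac12m_h\cdot2\sigma(1-m_h)\delta(x)=0 .
\]
So given $(x,z,u,\zeta)$, the successor $x^\up$ is taken with probability $m_h/2$, and $(z',u')$ is uniform whichever successor is taken. Thus $\sigma$ affects the law of $Y$ only through the variables $\zeta$.

The KL divergence between two $\pm1$ variables with means $t$ and $-t$ is
\begin{equation}\label{eq:kl}
t\log\frac{1+t}{1-t}\le4t^2\qquad\text{for }|t|\le1/2 .
\end{equation}
The two laws of $Y$ therefore have KL divergence at most $16N\cE\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

It remains to restore the indices, of which at most $2N$ belong to each level. The joint law of $Y$ and the types of all sampled states does not depend on the sets $I_h$. Given $Y$, the types and the sets, the indices are independent and uniform within their type classes. The probability that two indices of the same level coincide is thus at most
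\[
\sum_h\frac{2N^2}{M\min\{m_h,1-m_h\}},
\]
which is at most $0.1$ for large $M$.

Now condition on $Y$, the types, and the absence of a coincidence, and average over the sets. The law of the indices is invariant under permuting $[M]$ separately at each level. It is therefore uniform over the sequences that are distinct within each level. So $\mathbb P_\sigma$ is within distance $0.1$ of the law obtained by attaching to $Y$ an independent sequence of this kind. This gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.7$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We use the hidden types once, at level $2$, to make an unreachable amplifying chain look reachable.

\paragraph{The Blueprint.}
Levels $1$ and $2$ have single cells $x_1$ and $x_2$, with $v_1=v_2=2\eps$. Both successors of $x_1$ are $x_2$. Each level $h\ge3$ has three cells $o_h$, $c_h$ and $\star_h$. Set $x_2^\up=\star_3$ and $x_2^\dn=o_3$. For $3\le h<H$, both successors of $c_h$ are $\star_{h+1}$, and both successors of $o_h$ and of $\star_h$ are $o_{h+1}$.

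Choose a rational $m_2\in[q/2,q]$ and let $m_2^\circ=0$. At all other levels let $m_h=m_h^\circ=1/2$. Put $q_3=q/2$ and $q_h=q$ for $h\ge4$. Define
\[\alpha_3=4\eps/m_2\le1/4,\qquad \alpha_{h+1}=\alpha_h/\sqrt{q_hd}\quad(3\le h\le H).\]
For $h\ge3$, the cells $(o_h,c_h,\star_h)$ receive the masses and values
\[
p_h=(1-q_h,\ q_h,\ 0),\qquad v_h=(0,\ \alpha_{h+1},\ \alpha_h).
\]
Then $\|v_h\|_{p_h}^2=q_h\alpha_{h+1}^2=\alpha_h^2/d$. Since $qd\ge4$ implies $q_h(d-1)\ge1$, condition \eqref{eq:blue} holds.

\paragraph{Verifying Assumption~\ref{as:conc}.}
Every trajectory passes through the cells $x_1,x_2,o_3,\dots,o_H$. Its coins are unbiased except at level $3$, where $|\kappa_3|=m_2\alpha_3=4\eps\le q/8$. The ratio \eqref{eq:ratio} equals $1$ at level $1$. At level $2$, at level $3$ and at later levels, it is at most
\[
\frac1{1-m_2},\qquad\frac{1+q/8}{1-q/2},\qquad\frac1{1-q},
\]
respectively. Each of these is at most $1/(1-q)=C$.

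\paragraph{The Lower Bound.}
We have $\bar v_2(x_2)=m_2\alpha_3/2=2\eps$. The only cell with positive mass and nonzero residual is therefore $c_H$, and
\[
\cE=\frac{\alpha_H^2}{d}=\frac{2\alpha_3^2}{d\,(qd)^{H-3}}\le\frac{128\,\eps^2}{q\,(qd)^{H-2}} .
\]
Lemma~\ref{lem:hide} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Data on unreachable states are no longer allowed. Instead, we let a small bias accumulate over a block of $k$ steps. At the end of the block, the dynamics seen in the data lead to cells whose true probability is $e^{-\Omega(\eta^2k)}$, and we amplify the value at those cells. Longer blocks hide the amplification better, while shorter blocks allow it to be repeated more often.

\paragraph{Parameters.}
Let $k=\lceil T/\eta^2\rceil$, $J=\lfloor(H-2)/(k+1)\rfloor$ and $L=\sqrt{d-1}$. The hypothesis $\eta^2H\ge2^{20}\log d$ gives $1024\le T\le T/\eta^2\le H/1024$. Hence $k+1\le2T/\eta^2$, and $J\ge\lfloor H\eta^2/(4T)\rfloor\ge H\eta^2/(8T)$. Consequently,
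\begin{equation}\label{eq:kJ}
k\eta^2\ge T,\qquad J\log d\ge T/8 .
\end{equation}

\paragraph{Cells and Their Masses.}
Level $1$ is followed by $J$ blocks of $k+1$ levels each, and then by a nonempty tail with one cell per level. For $0\le\ell\le k$, the $\ell$-th level of block $j$ has cells $(j,\ell,n)$ with $0\le n\le\ell$. For $\ell<k$ let
\[
(j,\ell,n)^\up=(j,\ell+1,n+1),\qquad(j,\ell,n)^\dn=(j,\ell+1,n).
\]
In every other case the next level has a single cell, which serves as both successors.

Let $m_h=1/2$ for all $h$, and $m_h^\circ=1/2-\eta/8$ for $h\ge2$. Take $p_h=p_h^\circ$. Thus the cells have \emph{exactly} their on-policy distribution, and $\omega\equiv1$.

Call $(j,k,n)$ \emph{marked} if $n\ge n_0:=k(1/4-\eta/32)$. Under $p_h$, the counter at the end of a block has law $\mathrm{Bin}(k,1/4-\eta/16)$. Hoeffding's inequality and \eqref{eq:kJ} give
\begin{equation}\label{eq:hoeff}
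\Pr\big[\mathrm{Bin}(k,\tfrac14-\tfrac\eta{16})\ge n_0\big]\le e^{-T/512},\qquad
\Pr\big[\mathrm{Bin}(k,\tfrac14)\ge n_0\big]\ge1-e^{-T/512}\ge\tfrac12 .
\end{equation}

\paragraph{Values.}
Define
\[
g=1+(L-1)\Pr\big[\mathrm{Bin}(k,\tfrac14)\ge n_0\big],\qquad\alpha_j=2\eps\,g^{-(j-1)} .
\]
By \eqref{eq:hoeff}, $g\ge(1+L)/2$. It follows that $L\le2g$ and $g^2\ge L\ge\max\{\sqrt2,d^{1/4}\}$.

Set $v(x_1)=\alpha_1$, and set $v=\alpha_{J+1}$ on the tail. On the last level of block $j$, set $v=L\alpha_{j+1}$ at marked cells and $v=\alpha_{j+1}$ at the others. On the earlier levels of the block, define $v_h=\bar v_h$ backward. Since $\bar v_h$ puts weight $1/4$ on $x^\up$, this gives $v(j,0,0)=g\alpha_{j+1}=\alpha_j$.

All values in block $j$ lie in $[\alpha_{j+1},L\alpha_{j+1}]$, which proves \eqref{eq:blue}. They are at most $L\alpha_{j+1}\le2\alpha_j\le4\eps\le1/4$.

\paragraph{Verifying Assumption~\ref{as:near}.}
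Every coin has mean at most $\max|\delta|\le4\eps\le\eta/4$ in absolute value. So the first factor in \eqref{eq:ratio} is $1$, and the other two lie in $[1-\eta/4,1+\eta/4]$. Their product lies in $[e^{-\eta},e^\eta]$.

\paragraph{The Lower Bound.}
The residual vanishes except at marked cells and at level $H$. At a marked cell of block $j$ it equals $(L-1)\alpha_{j+1}\le2\alpha_j$. By \eqref{eq:hoeff} and \eqref{eq:kJ},
\[
\cE\le e^{-T/512}\sum_{j=1}^J4\alpha_j^2+\alpha_{J+1}^2
\le4\eps^2\left(\frac{4e^{-T/512}}{1-2^{-1/2}}+d^{-J/4}\right)
\le60\,\eps^2e^{-T/512}.
\]
Lemma~\ref{lem:hide} completes the proof.\qed

\section{Upper Bounds:\\ The Rates are Tight, and Policy-Induced Data are Sufficient}\label{sec:upper}

We now turn to algorithms. The evaluated policy $\pi$ is arbitrary in this section, and its occupancy need not be covered by the data. All proofs are in Appendix~\ref{app:upper}.

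\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:real} and~\ref{as:cov} hold, with $d,H\ge2$ and $\eps\in(0,1]$. There are $\eps$-accurate algorithms with the following sample sizes.
\begin{enumerate}[label=(\alph*)]
\item With no further assumption, $N=O(d^H/\eps^2)$.
\item Under Assumption~\ref{as:conc} with $b$ known and $qd\ge4$, $N=O(d^2H^7(qd)^{H-1}/\eps^2)$.
\item Under Assumption~\ref{as:near} with $b$ known, $N=O(d^4H^6e^{3T}\log(dH/\eps)/\eps^2)$.
\item If $\mu_1,\dots,\mu_H$ are the occupancy measures of an unknown policy, $N=O(d^2H^7/\eps^2)$.
\end{enumerate}
In cases (b) and (d), the same sample size suffices to find an $\eps$-optimal policy with probability $0.9$.
\end{theorem}

\begin{remark}[General covariances]
The proofs use only that $\|\phi\|_2\le1$ and $\Lambda_h\succeq I/d$, and they allow the dimension to be smaller than $d$. The theorem therefore holds whenever $\Lambda_h\succeq\lambda I$ with $\lambda\le1/2$, with $1/\lambda$ in place of $d$.
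\end{remark}

\paragraph{Notation.}
For a threshold $\tau\ge0$, let $\mathsf S_\tau(t)=\mathrm{sign}(t)\max\{|t|-\tau,0\}$ and
\[
(\sB f)(s)=f(s,b)+\mathsf S_\tau\big(f(s,\pi)-f(s,b)\big).
\]
Algorithm~\ref{alg} backs up this quantity. For $\tau=0$ it is ordinary Least-Squares Policy Evaluation (LSPE).

Let $\Pi_h$ be the orthogonal projection of $L^2(\mu_h)$ onto linear functions, and let $\cT_h=\Pi_hP^b$. Define $\Gamma(b)\ge1$ to be the least number such that
\[
\|\cT_h\cT_{h+1}\cdots\cT_{k-1}f\|_{\mu_h}^2\le\Gamma(b)\,\|f\|_{\mu_k}^2
\]
for all $h\le k\le H$ and all linear functions $f$ on level $k$.

\begin{algorithm}[t]
\caption{Thresholded Least-Squares Policy Evaluation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} target policy $\pi$, reference policy $b$, threshold $\tau$
\State Set $\hat V_{H+1}=0$
\For{$h=H,\dots,1$}
\State Choose $\hat\theta_h$ to minimize $\sum_i\big(\phi(s_i,a_i)^\top\theta-r_i-\hat V_{h+1}(s_i')\big)^2$ over the level-$h$ data
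\State Set $\hat Q_h=\phi^\top\hat\theta_h$
\State (For policy optimization only: define $\pi$ on $\cS_h$ to be greedy for $\hat Q_h$)
\State Set $\hat V_h=\sB\hat Q_h$
\EndFor
\State \textbf{Output:} $\E_{s\sim\nu}\hat Q_1(s,\pi)$, or the policy $\pi$
\end{algorithmic}
\end{algorithm}

The next lemma says that, with a positive threshold, errors are amplified only as much as they would be when evaluating $b$. One stable policy therefore makes every policy easy to evaluate.

\begin{lemma}\label{lem:general}
Fix $b$ and let $\tau=\eps/(5H)$. With $N=O(d^2H^7\Gamma(b)/\eps^2)$ samples per level, Algorithm~\ref{alg} returns an estimate within $\eps$ of $V^\pi$, or an $\eps$-optimal policy, with probability at least $0.95$.
\end{lemma}

We apply it in two cases.

\paragraph{Bounded Concentrability.}
Under Assumption~\ref{as:conc}, a $1/C$ fraction of the data is on-policy for $b$, and only the remainder can amplify errors. The following bound gives part (b).

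\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:conc} with $qd\ge4$, we have $\Gamma(b)\le2(qd)^{H-1}$.
\end{lemma}

\paragraph{Policy-Induced Data.}
The policy that generated the data has $\Gamma=1$. It may be too complicated to estimate, but any policy with nearly dominated second moments will serve in its place.

\begin{lemma}\label{lem:learn}
Suppose $\mu_1,\dots,\mu_H$ are the occupancy measures of some policy. From $\lceil(60dH)^2\rceil$ samples per level, one can compute a policy $\hat b$ such that $\Gamma(\hat b)\le3$ with probability at least $0.95$.
\end{lemma}

Running Algorithm~\ref{alg} with $\hat b$ on fresh samples gives part (d). The vectors $\hat\theta_h$ are computed with a number of linear-algebra operations that is polynomial in $d$, $H$, $1/\eps$ and $|\cA|$.

\paragraph{Nearly Policy-Induced Data.}
For part (c) we replace least squares by an estimator that controls the error in $L^p$. The error then grows by at most a factor $e^{\eta^2/p}$ per level, at the price of a factor $d^p$ in the sample size. Choosing $p$ of order $\eta\sqrt{H/\log d}$ balances the two effects, just as the block length did in the lower bound.

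\section{Conclusion}

Under all-policy realizability and optimal feature coverage, the cost of offline policy evaluation depends on how far the data distributions are from the occupancy measures of some policy. It is exponential in $H$ under a one-sided density bound, exponential in $\sqrt H$ under a two-sided bound, and polynomial under equality. We have not determined the best constant in the exponent of the second regime, or the exact base when $qd<4$. Our estimator for the second regime also needs the reference policy, and we do not know how to compute it efficiently.

\begin{thebibliography}{99}
\small
\bibitem[Amortila et~al.(2020)]{axj} P.~Amortila, N.~Jiang and T.~Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv preprint, 2020.
\bibitem[Amortila et~al.(2026)]{ahkj} P.~Amortila, A.~Huang, A.~Krishnamurthy and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. \emph{ICLR}, 2026. arXiv:2601.19030.
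\bibitem[Blackwell(1956)]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 1956.
\bibitem[Chen and Jiang(2019)]{chenjiang} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Chen et~al.(2021)]{csb} L.~Chen, B.~Scherrer and P.~L. Bartlett. Infinite-horizon offline reinforcement learning with linear function approximation: Curse of dimensionality and algorithm. arXiv:2103.09847, 2021.
\bibitem[Foster et~al.(2022)]{foster} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022. arXiv:2111.10919.
\bibitem[Jia et~al.(2024)]{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024. arXiv:2403.17091.
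\bibitem[Perdomo et~al.(2023)]{perdomo} J.~C. Perdomo, A.~Krishnamurthy, P.~Bartlett and S.~Kakade. A complete characterization of linear estimators for offline policy evaluation. \emph{JMLR}, 2023.
\bibitem[Tkachuk et~al.(2024)]{tws} V.~Tkachuk, G.~Weisz and Cs.~Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024. arXiv:2405.16809.
\bibitem[Tkachuk et~al.(2025)]{tst} V.~Tkachuk, Cs.~Szepesv\'ari and X.~Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494, 2025.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 1997.
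\bibitem[Wang et~al.(2020)]{wfk} R.~Wang, D.~P. Foster and S.~M. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.
\bibitem[Weisz et~al.(2023)]{weisz} G.~Weisz, A.~Gy\"orgy and Cs.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023.
\bibitem[Xie and Jiang(2021)]{xiejiang} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Zanette(2021)]{zanette} A.~Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. \emph{ICML}, 2021.
\bibitem[Zanette and Wainwright(2022)]{zw} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhao and Qin(2026)]{zhao} Y.~Zhao and X.~Qin. Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655, 2026.
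\bibitem[Zheng(2026)]{zheng} Z.~Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
\end{thebibliography}

\appendix

\section{A Deterministic Hard Instance}\label{app:det}

We prove Theorem~\ref{thm:lower}(a). The instance is that of \citet{wfk} with the second action removed, so that all $d$ coordinates take part in the amplification.

Level $h$ has states $s_h^1,\dots,s_h^d$, whose features are the standard basis vectors, and a state $s_h^\star$ with feature $(1,\dots,1)/\sqrt d$. The initial state is $s_1^\star$, and every state at a level $h<H$ moves to $s_{h+1}^\star$. The distribution $\mu_h$ is uniform on $s_h^1,\dots,s_h^d$, so $\Lambda_h=I/d$.

Let $\sigma\in\{\pm1\}$ and $\alpha_h=2\eps d^{-(h-1)/2}$. For $h<H$, the reward is $0$ at $s_h^j$ and $\sigma(\alpha_h-\alpha_{h+1})$ at $s_h^\star$. The reward at $s_H^\star$ is $\sigma\alpha_H$, and the reward at $s_H^j$ is a $\pm1$ variable with mean $\sigma\alpha_{H+1}$. Then
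\[
V_h(s_h^j)=\sigma\alpha_{h+1},\qquad V_h(s_h^\star)=\sigma\alpha_h=\sqrt d\,\sigma\alpha_{h+1}.
\]
So Assumption~\ref{as:real} holds, and the value is $2\sigma\eps$.

Only the rewards at level $H$ carry information about $\sigma$. By \eqref{eq:kl}, the two laws of the dataset have KL divergence at most $16N\eps^2d^{-H}$. An $\eps$-accurate algorithm requires their total variation distance to be at least $0.8$. Pinsker's inequality then gives $N\ge d^H/(16\eps^2)$.\qed

\section{Analysis of the Algorithms}\label{app:upper}

We use two consequences of Assumption~\ref{as:cov}. First, a linear function $f=\phi^\top v$ on level $h$ satisfies
\begin{equation}\label{eq:sup}
\|f\|_\infty\le\|v\|_2\le\sqrt d\,\|f\|_{\mu_h}.
\end{equation}
Second, write $\phi_i=\phi(s_i,a_i)$ and $\hat\Lambda_h=\frac1N\sum_i\phi_i\phi_i^\top$ for the level-$h$ data. Since $\|\Lambda_h^{-1/2}\phi\|_2^2\le d$, Chebyshev's inequality in the Frobenius norm gives
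\begin{equation}\label{eq:cheb}
\Pr\Big[\big\|\Lambda_h^{-1/2}\hat\Lambda_h\Lambda_h^{-1/2}-I\big\|_2>t\Big]\le\frac{d^2}{Nt^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

Run Algorithm~\ref{alg} with $\tau=0$. Let $\mathcal G_h$ be the event that $\hat\Lambda_j\succeq(1-\frac1{2H})I/d$ for all $j\le h$. By \eqref{eq:cheb}, $\mathcal G_H$ fails with probability at most $4H^3d^2/N\le64d^H/N$.

With all sums taken over the level-$h$ data, define
\[
w_1=\E_{s\sim\nu}\phi(s,\pi),\qquad
w_{h+1}=\frac1N\sum_i(w_h^\top\hat\Lambda_h^{-1}\phi_i)\,\phi(s_i',\pi),\qquad
Y_h=\frac1N\sum_i(w_h^\top\hat\Lambda_h^{-1}\phi_i)\,\xi_i,
\]
where $\xi_i=r_i+V_{h+1}^\pi(s_i')-Q_h^\pi(s_i,a_i)$. As in \citet[Lemma~5.1]{wfk}, the normal equations give
\[
w_h^\top(\hat\theta_h-\theta_h^\pi)=Y_h+w_{h+1}^\top(\hat\theta_{h+1}-\theta_{h+1}^\pi),
\]
where the last term is absent for $h=H$. So on $\mathcal G_H$ the error of the estimate is $\sum_hY_h$.

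By Cauchy--Schwarz, $\|w_{h+1}\|_2^2\le w_h^\top\hat\Lambda_h^{-1}w_h$. On $\mathcal G_h$, induction therefore gives
\[
w_h^\top\hat\Lambda_h^{-1}w_h\le d^h\big(1-\tfrac1{2H}\big)^{-h}\le2d^h .
\]
Condition on the data of levels $1,\dots,h-1$ and on the state-action pairs of level $h$. This fixes $w_h$ and $\mathcal G_h$. The $\xi_i$ remain independent and centered, with variance at most $(H-h+1)^2$. Hence $\E[Y_h^2\mathbf 1_{\mathcal G_h}]\le2d^h(H-h+1)^2/N$, and
\[
\E\Big[\Big|\sum_hY_h\Big|\mathbf 1_{\mathcal G_H}\Big]\le\sqrt{\frac{2d^H}N}\sum_{j\ge0}(j+1)2^{-j/2}\le17\sqrt{\frac{d^H}N}.
\]
Markov's inequality completes the proof.\qed

\subsection{A Comparison Policy}

From now on $\tau=\eps/(5H)$. Given linear functions $\hat Q_H,\dots,\hat Q_1$, we build a policy $\tpi$ backward, for use in the analysis only. Once $\tpi$ is defined on levels $h+1,\dots,H$, the function $Q_h^{\tpi}$ is determined, and it is linear by Assumption~\ref{as:real}. Put
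\[\Delta_h=\hat Q_h-Q_h^{\tpi},\qquad\Delta_{H+1}=0,\]
and call level $h$ \emph{good} if $\|\Delta_h\|_\infty\le\tau/2$. The construction continues as long as the levels are good. The first step in the proof below is Lemma~2.1 of \citet{zhao}.

\begin{lemma}\label{lem:compare}
If level $h$ is good, then $\tpi$ can be defined on $\cS_h$ so that, for all $s\in\cS_h$,
\begin{equation}\label{eq:compare}
(\sB\hat Q_h)(s)-V_h^{\tpi}(s)=\Delta_h(s,b),\qquad
\big|V_h^{\tpi}(s)-Q_h^{\tpi}(s,\pi)\big|\le2\tau .
\end{equation}
If all levels are good, then $|\E_{s\sim\nu}\hat Q_1(s,\pi)-V^\pi|\le\eps$. If in addition $\pi$ is greedy for every $\hat Q_h$, then $\pi$ is $\eps$-optimal.
\end{lemma}
\begin{proof}
Fix $s$. Let $A=Q_h^{\tpi}(s,\pi)-Q_h^{\tpi}(s,b)$, and define $\hat A$ in the same way from $\hat Q_h$. Then $|\hat A-A|\le\tau$. Hence $\mathsf S_\tau(\hat A)$ lies between $0$ and $A$, and is within $2\tau$ of $A$. Write $\mathsf S_\tau(\hat A)=\lambda A$ with $\lambda\in[0,1]$, and set $\tpi(s)=\lambda\pi(s)+(1-\lambda)b(s)$. Then
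\[V_h^{\tpi}(s)=Q_h^{\tpi}(s,b)+\mathsf S_\tau(\hat A),\]
which gives \eqref{eq:compare}.

Suppose all levels are good. The inequality in \eqref{eq:compare} and backward induction give $\|V_h^{\tpi}-V_h^\pi\|_\infty\le2H\tau$ for all $h$. So $\|\hat Q_1-Q_1^\pi\|_\infty\le\tau/2+2H\tau\le\eps$.

If $\pi$ is greedy, then $Q_h^{\tpi}(s,\pi)\ge\max_aQ_h^{\tpi}(s,a)-\tau$, and hence $V_h^{\tpi}(s)\ge\max_aQ_h^{\tpi}(s,a)-3\tau$. By backward induction $\tpi$ is $3H\tau$-optimal. Therefore $\pi$ is $5H\tau$-optimal.
\end{proof}

Taking expectations over one transition in \eqref{eq:compare}, we find that if levels $h+1,\dots,H$ are good, then
\begin{equation}\label{eq:target}
\E\big[r+(\sB\hat Q_{h+1})(s')\mid s,a\big]=Q_h^{\tpi}(s,a)+(P^b\Delta_{h+1})(s,a).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:general}}

Let $\iota=\tau/(2H\sqrt{d\,\Gamma(b)})$. We show by backward induction that, with high probability, each level $h$ is good and the linear function $n_h=\Delta_h-\cT_h\Delta_{h+1}$ satisfies $\|n_h\|_{\mu_h}\le\iota$.

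Condition on the data of levels $h+1,\dots,H$, and suppose the claim holds at those levels. The regression target $y=r+(\sB\hat Q_{h+1})(s')$ is then a fixed function of a level-$h$ tuple, and $|y|\le2H$ by \eqref{eq:compare}. Let $\theta^\circ=\Lambda_h^{-1}\E[\phi y]$. Since $Q_h^{\tpi}$ is linear, \eqref{eq:target} gives
\[\phi^\top\theta^\circ=Q_h^{\tpi}+\cT_h\Delta_{h+1}.\]
Thus $n_h=\phi^\top(\hat\theta_h-\theta^\circ)$. When $\hat\Lambda_h$ is invertible,
\[
\|n_h\|_{\mu_h}=\big\|(\Lambda_h^{-1/2}\hat\Lambda_h\Lambda_h^{-1/2})^{-1}Z\big\|_2,
\qquad Z=\frac1N\sum_i\Lambda_h^{-1/2}\phi_i\,(y_i-\phi_i^\top\theta^\circ).
\]
The summands of $Z$ are independent and centered, and $\E(y-\phi^\top\theta^\circ)^2\le\E y^2$. Hence $\E\|Z\|_2^2\le4dH^2/N$. Using \eqref{eq:cheb} with $t=1/2$, we obtain
\[
\Pr\big[\|n_h\|_{\mu_h}>\iota\big]\le\frac{4d^2}N+\frac{16dH^2}{N\iota^2}\le\frac{1604\,d^2H^6\,\Gamma(b)}{N\eps^2}.
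\]
For the stated $N$, this is at most $1/(20H)$.

Outside this event, the identity $\Delta_h=\sum_{k=h}^H\cT_h\cdots\cT_{k-1}n_k$ and \eqref{eq:sup} give
\[\|\Delta_h\|_\infty\le H\iota\sqrt{d\,\Gamma(b)}=\tau/2 .\]
So level $h$ is good. Summing the failure probabilities over the levels and applying Lemma~\ref{lem:compare} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Write $\mu_j=\mu_j^b/C+\mu_j'$, where $\mu_j'$ is a nonnegative measure of mass $q$. Let $K=\sqrt{qd}\ge2$. Take a linear function $f_k$, and set $f_j=\cT_jf_{j+1}$ for $h\le j<k$. We may assume that every $x_j=\|f_j\|_{\mu_j}$ is positive. Define $t_j=\|f_j\|_{\mu_j'}/x_j\in[0,1]$.

Jensen's inequality and \eqref{eq:sup} give, respectively,
\[
\|P^bf_{j+1}\|_{\mu_j^b/C}\le\|f_{j+1}\|_{\mu_{j+1}^b/C}=x_{j+1}\sqrt{1-t_{j+1}^2},
\qquad
\|P^bf_{j+1}\|_{\mu_j'}\le Kx_{j+1}.
\]
Since $f_j$ is the projection of $P^bf_{j+1}$, we have $x_j^2=\E_{\mu_j}[f_j\,P^bf_{j+1}]$. Applying Cauchy--Schwarz to the two parts of $\mu_j$ separately yields
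\[
\frac{x_j}{x_{j+1}}\le\sqrt{(1-t_j^2)(1-t_{j+1}^2)}+Kt_j\le\big(1-t_j^2+Kt_j\big)+\frac{t_j^2-t_{j+1}^2}2 .
\]
On $[0,1]$ we have $1-t^2\le K(1-t)$, so the first bracket is at most $K$. Therefore
\[
x_j/x_{j+1}\le K\exp\big((t_j^2-t_{j+1}^2)/(2K)\big).
\]
The product over $j$ telescopes, and gives $x_h^2/x_k^2\le e^{1/K}K^{2(k-h)}\le2(qd)^{H-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:learn}}

We apply the approachability strategy of \citet{blackwell} to the cone of negative semidefinite matrices. For a symmetric matrix $S$, let $S_+$ be its positive part. Then $\|S_+\|_F$ is the distance from $S$ to that cone.

Fix a level $h$, and let $(s_i,a_i)$ for $i\le n$ be the given samples from $\mu_h$. Starting from $S_0=0$, define
\begin{gather*}
W_i=(S_{i-1})_+,\qquad b_i(s)\in\arg\min_a\phi(s,a)^\top W_i\,\phi(s,a),\\
G_i=\phi(s_i,b_i(s_i))\phi(s_i,b_i(s_i))^\top-\phi_i\phi_i^\top,\qquad S_i=S_{i-1}+G_i,
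\end{gather*}
with ties broken in a fixed order. Let $\hat b(s)$ play $b_i(s)$ for a uniformly random $i\in[n]$.

By the choice of $b_i$ we have $\langle W_i,G_i\rangle\le0$, and also $\|G_i\|_F^2\le2$. Since $S_{i-1}-W_i\preceq0$,
\[
\|(S_i)_+\|_F^2\le\|W_i+G_i\|_F^2\le\|(S_{i-1})_+\|_F^2+2 .
\]
Hence $\|(S_n)_+\|_F\le\sqrt{2n}$.

The average over $i$ of the conditional mean of $G_i$, given the earlier samples, is
\[
F_h=\E_{s\sim\mu_h,\,a\sim\hat b(s)}\big[\phi(s,a)\phi(s,a)^\top\big]-\Lambda_h .
\]
Martingale differences are orthogonal, so $\E\|F_h-S_n/n\|_F^2\le2/n$. Thus $\gamma_h=\|(F_h)_+\|_F$ has mean at most $2\sqrt{2/n}\le1/(20dH)$. By Markov's inequality, $d\sum_h\gamma_h\le1$ with probability at least $0.95$.

Because the data distributions are occupancy measures, the next state of a level-$(h-1)$ tuple has the state marginal of $\mu_h$. For $f=\phi^\top v$ on level $h\ge2$, Jensen's inequality and \eqref{eq:sup} now give
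\[
\|\Pi_{h-1}P^{\hat b}f\|_{\mu_{h-1}}^2\le v^\top(\Lambda_h+F_h)v\le(1+d\gamma_h)\|f\|_{\mu_h}^2 .
\]
Therefore $\Gamma(\hat b)\le\prod_h(1+d\gamma_h)\le e<3$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}(c)}

\paragraph{The Estimator.}
Let $p$ be the least positive even integer with $p\ge\eta\sqrt{2H/\log d}$. Then
\begin{equation}\label{eq:p}
d^p\,e^{2\eta^2H/p}\le d^2e^{2\sqrt2\,T}.
\end{equation}
Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_H)$ with $\|\theta_h\|_2\le H\sqrt d$ for all $h$, and put $\theta_{H+1}=0$. From the level-$h$ data, form the tensor
\[
\hat\Psi_h(\theta)=\frac1N\sum_i\phi_i^{\otimes(p-1)}\Big(\phi_i^\top\theta_h-r_i-\big(\sB(\phi^\top\theta_{h+1})\big)(s_i')\Big),
\]
and let $\Psi_h(\theta)$ be its mean. Tensors carry the Euclidean norm. Choose $\hat\theta\in\Theta$ to minimize $\max_h\|\hat\Psi_h(\theta)\|$. Set $\hat Q_h=\phi^\top\hat\theta_h$, and output $\E_{s\sim\nu}\hat Q_1(s,\pi)$.

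\paragraph{Concentration.}
Let $\iota=\tau/(16Hd^{p/2}e^{\eta^2H/p})$. The number $(\sB f)(s)$ is the median of $f(s,b)$, $f(s,\pi)-\tau$ and $f(s,\pi)+\tau$. So $\sB$ is $1$-Lipschitz in the supremum norm, and $\sB0=0$. Each summand of $\hat\Psi_h$ therefore has norm at most $U=3H\sqrt d$, and is $1$-Lipschitz in each of $\theta_h$ and $\theta_{h+1}$.

For fixed $\theta$, the mean of $\|\hat\Psi_h(\theta)-\Psi_h(\theta)\|$ is at most $U/\sqrt N$. The bounded differences inequality gives
\[
\Pr\Big[\|\hat\Psi_h(\theta)-\Psi_h(\theta)\|>U/\sqrt N+\iota/4\Big]\le\exp\big(-N\iota^2/(32U^2)\big).
\]
Take a union bound over $h$ and over $\iota/8$-nets for $\theta_h$ and $\theta_{h+1}$. There are at most $(1+16H\sqrt d/\iota)^{2d}$ pairs of net points. With $N=O(d^2H^2\iota^{-2}\log(dH/\iota))$, we obtain
\[
\max_h\sup_{\theta\in\Theta}\|\hat\Psi_h(\theta)-\Psi_h(\theta)\|\le\iota
\]
with probability at least $0.9$. By \eqref{eq:p} and $2\sqrt2<3$, this $N$ satisfies the claimed bound. The rest of the proof is deterministic on this event.

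Some $\theta\in\Theta$ has $\Psi_h(\theta)=0$ for all $h$. To see this, run the construction of Lemma~\ref{lem:compare} while choosing the input at each level to be $Q_h^{\tpi}$ itself. All errors are then zero, the coefficients lie in $\Theta$ by \eqref{eq:sup}, and the moments vanish by \eqref{eq:target}. Comparing $\hat\theta$ with this point gives $\|\Psi_h(\hat\theta)\|\le2\iota$ for all $h$.

\paragraph{Error Propagation.}
Now build $\tpi$ from the fitted functions $\hat Q_h$, and let $x_h=\|\Delta_h\|_{L^p(\mu_h^b)}$. Suppose levels $h+1,\dots,H$ are good. We claim that
\begin{equation}\label{eq:rec}
x_h\le e^{\eta^2/p}x_{h+1}+4\iota\,d^{(p-1)/2}.
\end{equation}
We may assume $x_h>0$. By \eqref{eq:target},
\[\Psi_h(\hat\theta)=\E_{\mu_h}\big[\phi^{\otimes(p-1)}(\Delta_h-P^b\Delta_{h+1})\big].\]
Write $\Delta_h=\phi^\top v$, and take the inner product with $v^{\otimes(p-1)}$. This gives
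\begin{equation}\label{eq:moment}
\E_{\mu_h}\Delta_h^p\le\E_{\mu_h}\big[\Delta_h^{p-1}\,P^b\Delta_{h+1}\big]+2\iota\|v\|_2^{p-1}.
\end{equation}

Let $w=\mu_h/\mu_h^b\in[e^{-\eta},e^\eta]$ on the common support, and let $p'=p/(p-1)$. Denote by $[w]_t$ the $L^t$ norm of $w$ under the probability measure $\Delta_h^p\,\mu_h^b/x_h^p$. We treat the three terms of \eqref{eq:moment} in turn.
\begin{itemize}
\item The left side equals $x_h^p\,[w]_1$.
\item Jensen's inequality gives $\|P^b\Delta_{h+1}\|_{L^p(\mu_h^b)}\le x_{h+1}$. By H\"older's inequality under $\mu_h^b$, the first term on the right is then at most $x_h^{p-1}\,[w]_{p'}\,x_{h+1}$.
\item By \eqref{eq:sup},
\begin{equation}\label{eq:v}
\|v\|_2\le\sqrt d\,\|\Delta_h\|_{L^p(\mu_h)}=\sqrt d\,x_h\,[w]_1^{1/p}.
\end{equation}
\end{itemize}
Divide \eqref{eq:moment} by $x_h^{p-1}[w]_1$. Since $[w]_1^{1/p}\in[1/2,2]$, we obtain
\[
x_h\le\frac{[w]_{p'}}{[w]_1}\,x_{h+1}+4\iota\,d^{(p-1)/2}.
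\]
To bound the ratio, integrate $(w-e^{-\eta})(e^\eta-w)\ge0$. This gives
\[[w]_2^2\le2[w]_1\cosh\eta-1\le[w]_1^2\cosh^2\eta .\]
Since $1/p'=(1-2/p)+(2/p)/2$, interpolation of norms gives $[w]_{p'}\le[w]_1^{1-2/p}[w]_2^{2/p}$. Hence
\[[w]_{p'}/[w]_1\le(\cosh\eta)^{2/p}\le e^{\eta^2/p},\]
which proves \eqref{eq:rec}.

The same recursion holds at levels $h+1,\dots,H$, and $x_{H+1}=0$. So $x_h\le4H\iota\,d^{(p-1)/2}e^{\eta^2H/p}$. By \eqref{eq:sup} and \eqref{eq:v},
\[
\|\Delta_h\|_\infty\le2\sqrt d\,x_h\le8H\iota\,d^{p/2}e^{\eta^2H/p}=\tau/2 .
\]
Thus level $h$ is good. By induction all levels are good, and Lemma~\ref{lem:compare} completes the proof.\qed

\end{document}
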